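# Sharp Asymptotics for the Guesswork Complexity of Ordered Statistics Decoding, and the Codes That Attain Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the number of test error patterns that full-order ordered statistics decoding (OSD) processes, in order of likelihood, before it reaches the transmitted codeword on the binary-input Gaussian channel. Yue, She, Vucetic and Li bounded the moments of $G$ and approximated their bound on the mean by a Bessel function, treating the $k$ most reliable positions as an information set. Fix the noise level and $\omega>0$, and keep the rate away from 0 and 1. We give explicit $K$ and $\Lambda$ such that $\mathbb E[G^\omega]\ge(1-o(1))Kk^{-\omega/2}e^{n\Lambda}$ for every binary linear $(n,k)$ code. Asymptotic equality holds if and only if Gaussian elimination displaces the pivots by $o(n)$ positions in total on average, which is the case for almost all codes. The exponent $\Lambda$ is attained if and only if the codes achieve capacity on the erasure channel under bit-MAP decoding, as Reed–Muller and extended BCH codes do. At high signal-to-noise ratio, the Bessel exponent exceeds $\Lambda$ by an unbounded factor. For almost all codes, an explicit stopping rule costs asymptotically no more than $G$ and keeps the random coding error exponent.

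## I. Introduction

Low-latency links use short codes whose length and rate change often, so a single decoder for all linear codes is attractive. Ordered statistics decoding (OSD) [2], [3] is such a decoder. For an $(n,k)$ code, it sorts the positions by decreasing reliability and greedily selects $k$ linearly independent columns of the generator matrix. These form the most reliable basis (MRB). It then adds test error patterns (TEPs) to the hard decisions on the MRB and re-encodes each result. Sorting and elimination take polynomial time, so the main question is how many TEPs are needed.

Yue, She, Vucetic and Li [1] formulated this as a guessing problem. Their *achievable guesswork complexity* $G$ is the index of the correct TEP when all $2^k$ TEPs are listed in order of likelihood. Their main result [1, Theorem 8] approximates an upper bound on $\mathbb E[G]$ by
$$e^{-kp_e}I_0(2k\sqrt{p_e}),\tag{1}$$
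where $p_e$ is the limiting error rate of the $k$ most reliable positions.

The error in (1) is not controlled. The analysis also takes the MRB to be the $k$ most reliable positions, which we call the *ideal model*, so it does not show how the code affects $G$. Finally, stopping after exactly $G$ TEPs requires a genie. This paper addresses these three points.

### Main Contributions

All results concern the binary-input additive white Gaussian noise channel. Unless stated otherwise, the noise variance $\sigma^2$ and the order $\omega>0$ of the moment are fixed, and $r=k/n$ stays in a compact subset of $(0,1)$.

*1) Exact asymptotics.* In the ideal model, and for almost all linear codes,
$$\mathbb E[G^\omega]=(1+o(1))\,\Gamma_n,\qquad \Gamma_n=Kk^{-\omega/2}e^{n\Lambda},$$
with explicit $K$ and $\Lambda$ (Theorem 1 and Corollary 1). For the mean, with $s=1/\sigma$,
$$\Lambda=\max_{t>0}\Big\{r\ln\frac{Q(t-s)+Q(t+s)+2e^{-s^2/2}Q(t)}{r}+(1-r)\ln\frac{1-Q(t-s)-Q(t+s)}{1-r}\Big\}.$$

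*2) The effect of the code.* Let $b_1<\dots<b_k$ be the places of the MRB in the sorted order, and put
$$D=\sum_{j=1}^k(b_j-j),\qquad \Delta=\mathbb E[D].\tag{2}$$
The sorted order is a uniformly random permutation, so $\Delta$ depends only on the code. For every code, $\ln(\mathbb E[G^\omega]/\Gamma_n)$ lies between two positive multiples of $\Delta/n$, up to an additive constant. We obtain three equivalences.

| Behavior of $\mathbb E[G^\omega]$ | Necessary and sufficient condition |
|---|---|
| $(1+o(1))\Gamma_n$ | $\Delta=o(n)$ |
| $\Theta(\Gamma_n)$ | $\Delta=O(n)$ |
| $e^{n\Lambda+o(n)}$ | $\Delta=o(n^2)$ |

For convergent rates, the last condition says that the codes achieve capacity on the erasure channel under bit-MAP decoding (Corollary 2).

*3) The Bessel formula and the decoding order.* The bound that (1) approximates is exponentially loose at every rate and noise level. The exponent of (1) is too large by a factor of order $\sigma^{-1/2}$ as $\sigma\to0$ (Theorem 2). We also show that, for codes with $\Delta=o(n^2)$, the complexity is not monotone in the decoding order (Theorem 3).

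*4) A decoder without a genie.* For almost all codes, an explicit stopping rule has complexity moment at most $(1+o(1))\Gamma_n$ and attains the random coding error exponent (Theorem 4).

Section II reviews earlier work. Section III treats independent bits and Section IV treats the MRB. Section V proves the main theorem, Section VI derives further properties, and Section VII gives the stopping rule. Section VIII concludes.

*Notation.* The standard normal density and tail are $\phi$ and $Q$, and $y^\pm=\max(\pm y,0)$. The channel inputs are $\pm1$. An output $Y_i$ has reliability $R_i=|Y_i|/\sigma$ and log-likelihood ratio of magnitude $\ell_i=2sR_i$. The $R_i$ are i.i.d. with density and distribution function
$$f(x)=\phi(x-s)+\phi(x+s)\quad(x>0),\qquad F(t)=\int_0^tf .$$
Given the reliabilities, the hard-decision errors are independent with probabilities $1/(1+e^{\ell_i})$.

Fix $\varepsilon>0$ with $r\in[2\varepsilon,1-2\varepsilon]$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\sigma,\omega,\varepsilon$ and may change from line to line. We write $\alpha=1/(1+\omega)$.

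## II. Previous Works

*1) Guessing moments.* Arıkan [4] proved that optimal guessing for a distribution $P$ on $2^k$ points satisfies
$$(1+k\ln2)^{-\omega}\Big(\sum_eP(e)^\alpha\Big)^{1/\alpha}\le\mathbb E[G^\omega]\le\Big(\sum_eP(e)^\alpha\Big)^{1/\alpha}.\tag{3}$$
Sason and Verdú [5] sharpened these bounds, and Christiansen and Duffy [6] proved a large deviation principle for guesswork.

*2) Guesswork of OSD.* The closest work is [1]. It uses the fact that, given the $(k+1)$th largest reliability, the $k$ larger ones are a rearranged i.i.d. sample. In the ideal model this gives, for bounded $g$ and the MRB $B$,
$$\mathbb E\prod_{i\in B}g(R_i)=(n-k)\binom nk\int_0^\infty\Big(\int_t^\infty gf\Big)^kF(t)^{n-k-1}f(t)\,dt.\tag{4}$$
Let $W$ be the number of errors in the MRB and let $\beta_j=\sum_{i\le j}\binom ki$. Theorem 7 of [1] states that $\mathbb E[G^\omega]\le\mathbb E[\beta_W^\omega]$, and (1) approximates the right side for $\omega=1$.

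That paper also evaluates (3) numerically in the ideal model, so the exponent of that model is implicit in its curves. It does not determine the power of $k$, the constant, or the effect of dependent columns.

*3) Other guessing decoders.* Saddle-point approximations of query counts are developed in [7], [8]. Exact exponents are known for noise guessing [9] and for guessing in a coset of a random linear code [10]. These works do not give the moments of guesswork over the MRB of a given code.

*4) Erasure decoding.* Let $h(p)$ be the probability that a uniformly chosen bit is not determined by the other bits when each of them is erased independently with probability $p$. This is the average EXIT function, and the bit-MAP erasure rate is $ph(p)$. Codes with $r\to r_0\in(0,1)$ *achieve erasure capacity* if $ph(p)\to0$ for every $p<1-r_0$.

Kudekar et al. [11] proved that every such sequence with increasing lengths and doubly transitive permutation groups achieves erasure capacity. This includes Reed–Muller codes and extended primitive narrow-sense BCH codes.

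*5) Tools.* Section III uses exponential tilting as in Bahadur and Ranga Rao [12], and Fourier smoothing as in Stone's local limit theorem [13] and the Wiener–Ikehara theorem. Lemma 4 uses the Knothe–Rosenblatt coupling, following the transportation method of Marton [14] and Talagrand [15]. Identity (11) is a second-moment companion of the area theorem [16], related to integral formulas for random minimum spanning trees [17].

## III. Guesswork over Independent Bits

Fix reliabilities $x_1,\dots,x_k>0$ and put $\ell_i=2sx_i$. The soft weight of $e\in\{0,1\}^k$ is $w(e)=\sum_ie_i\ell_i$. We assume that distinct patterns have distinct soft weights, as holds almost surely. The order of likelihood is the order of increasing soft weight, so
$$G(e)=\#\{e':w(e')\le w(e)\}.$$
This order minimizes every positive moment among orders chosen from the reliabilities.

Define
$$a(x)=\big[\phi(x-s)^\alpha+\phi(x+s)^\alpha\big]^{1/\alpha},\qquad \gamma(x)=\ln\frac{a(x)}{f(x)},\qquad p_\alpha(x)=\frac1{1+e^{2\alpha sx}}.$$
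Then $\gamma'(x)=-s(\tanh sx-\tanh\alpha sx)<0$ for $x>0$, and $\gamma$ decreases from $\omega\ln2$ to $0$.

Let $S$ be the soft weight of a *tilted pattern*, whose bits are independent and equal to 1 with probabilities $p_i=p_\alpha(x_i)$. Put
$$J(w)=\mathbb E\big[e^{-\alpha(w-S)};\,S\le w\big],\qquad\Upsilon=\mathbb E[J(S)^\omega]\le1 .$$

**Lemma 1.** *Given the reliabilities, $\mathbb E[G^\omega]=\Upsilon\exp\sum_i\gamma(x_i)$.*

*Proof.* Let $Z_\alpha=\prod_i(1+e^{-\alpha\ell_i})$. A pattern $e$ has true probability $e^{-w(e)}/Z_1$ and tilted probability $e^{-\alpha w(e)}/Z_\alpha$. Hence $G(e)=Z_\alpha e^{\alpha w(e)}J(w(e))$. Since $1-\alpha\omega=\alpha$, we get $\mathbb E[G^\omega]=\Upsilon Z_\alpha^{1+\omega}/Z_1$. Finally, $Z_\alpha^{1+\omega}/Z_1=\prod_ie^{\gamma(x_i)}$. ∎

**Lemma 2.**

*(a) Always $\Upsilon\ge ck^{-\omega/2}$.*

*(b) If at least $k/2$ of the $x_i$ lie in $[\eta,1/\eta]$, then $\sup J\le C_\eta k^{-1/2}$, and so $\Upsilon\le C_\eta^\omega k^{-\omega/2}$.*

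*(c) Suppose that $k\to\infty$ and the empirical law of the $x_i$ converges weakly to a law $\nu$ with a density on $(0,\infty)$. Then*
$$k^{\omega/2}\Upsilon\to\frac{(1+\omega)^{\omega-1/2}}{(2\pi v)^{\omega/2}},\qquad v=\int\frac{(sx)^2}{\cosh^2(\alpha sx)}\,\nu(dx).\tag{5}$$

*Proof.* Each function $x^jp_\alpha(x)$ is bounded. So the variance $V=\sum_i\ell_i^2p_i(1-p_i)$ of $S$ is at most $Ck$. The sum of the third absolute central moments of its terms is also at most $Ck$.

(a) By Chebyshev's inequality, some $L\le C\sqrt k$ disjoint unit intervals carry at least half the mass of $S$. On such an interval $I$ we have $J(w)\ge e^{-\alpha}\mathbb P(S\in I,S\le w)$. Therefore
$$\mathbb E[J(S)^\omega;S\in I]\ge e^{-\alpha\omega}\,\frac{\mathbb P(S\in I)^{1+\omega}}{1+\omega}.$$
By convexity, the sum over these intervals is at least $cL^{-\omega}$.

(b) Here $V\ge c_\eta k$. By the Berry–Esseen theorem, every unit interval has mass $O_\eta(k^{-1/2})$. Summing a geometric series bounds $J$.

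(c) We have $V/k\to v>0$, and (b) applies for some $\eta$ and all large $k$. Write $\bar S=\mathbb ES$. By Lyapunov's theorem, $(S-\bar S)/\sqrt V$ is asymptotically standard normal.

The characteristic function $\chi$ of $S$ satisfies
$$|\chi(y)|\le e^{-ky^2H_k(y)},\qquad H_k(y)=\frac1k\sum_ip_i(1-p_i)\frac{1-\cos y\ell_i}{y^2}.$$
The $H_k$ have a common Lipschitz constant and converge pointwise. Their limit is $v/2$ at $0$, and it is positive elsewhere because $\nu$ has a density. So on each bounded interval, $H_k$ is bounded below by a positive constant for large $k$.

Fix $\eta'\in(0,1)$. Let $\mathcal K$ be a Fejér density with mass at least $1-\eta'$ on $[-\eta',\eta']$. Its Fourier transform has compact support, and the Fourier transform of $J$ is $\chi(y)/(\alpha-\mathrm iy)$. Fourier inversion, rescaling of $y$ by $\sqrt V$, and dominated convergence give
$$\sqrt V\,(J*\mathcal K)(\bar S+z\sqrt V)\to\phi(z)/\alpha\quad\text{uniformly in }z.$$
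Since $e^{\alpha w}J(w)$ is nondecreasing,
$$(1-\eta')e^{-2\alpha\eta'}J(w)\le(J*\mathcal K)(w+\eta'),\qquad (J*\mathcal K)(w-\eta')\le e^{2\alpha\eta'}J(w)+\eta'\sup J .$$
Using (b) and letting $\eta'\downarrow0$, we find that $\sqrt VJ(\bar S+z\sqrt V)\to\phi(z)/\alpha$ uniformly. Hence
$$V^{\omega/2}\Upsilon\to\alpha^{-\omega}\int\phi^{1+\omega}=(1+\omega)^{\omega-1/2}(2\pi)^{-\omega/2}.\qquad∎$$

## IV. Guesswork over the Most Reliable Basis

By Lemma 1, the main task is to average $\exp\sum_{i\in B}\gamma(R_i)$, where $B$ is the MRB. Everything in this section also applies to the ideal model, in which every $k$-set counts as an information set and $\Delta=0$.

### A. The Dominant Reliability Threshold

Define
$$A(t)=\int_t^\infty a,\qquad\psi(t)=r\ln\frac{A(t)}r+(1-r)\ln\frac{F(t)}{1-r},\qquad\Lambda=\max_{t>0}\psi(t).\tag{6}$$

**Lemma 3.** *We have $\psi''<0$ on $(0,\infty)$. The maximizer $t_*$ exists, is unique, and depends smoothly on $r$.*

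*Proof.* The function $F(t)=\int\phi(y-s)\mathbf 1\{|y|\le t\}\,dy$ is log-concave, because marginals of log-concave functions are log-concave [18].

Let $g(x)=a'(x)/a(x)=-x+s\tanh\alpha sx$. Then $(\ln A)''=-a(a+gA)/A^2$, which is negative wherever $g\ge0$.

Suppose that $g(t)<0$. Since $g$ is concave on $[0,\infty)$ and $g(0)=0$, we have $g(x)\le(x/t)g(t)<g(t)$ for $x>t$. Hence $-a(t)=\int_t^\infty ga<g(t)A(t)$, and again $(\ln A)''(t)<0$.

Finally, $\psi\to-\infty$ at both ends of $(0,\infty)$. Smoothness of $t_*$ follows from the implicit function theorem. ∎

### B. A Change of Measure

Put $\theta=\gamma(t_*)$. The equation $\psi'(t_*)=0$ says that $A(t_*)/r=e^\theta F(t_*)/(1-r)$. Call this number $Z_*$. Then $\Lambda=\ln Z_*-(1-r)\theta$, and
$$q(x)=f(x)e^{\min\{\gamma(x),\theta\}}/Z_*$$
is a probability density with mass $r$ on $(t_*,\infty)$. Also $q\asymp f$.

Under $\mathbb P_*$, let the reliabilities be i.i.d. with density $q$. Put $u(x)=\int_x^\infty q$ and $U_i=u(R_i)$. The $U_i$ are i.i.d. uniform under $\mathbb P_*$, and small values correspond to reliable positions.

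Define $\zeta$ on $(0,1)$ by $\zeta(u(x))=\gamma(x)-\theta$. This function is increasing, vanishes at $r$, and has total variation $\omega\ln2$. Its derivative $|\gamma'|/q$ is bounded above and away from zero on compact subintervals, uniformly in $r$. In particular,
$$|\zeta(u)|\le C|u-r|.\tag{7}$$

Set
$$M=\sum_{i\in B}\zeta^+(U_i)+\sum_{i\notin B}\zeta^-(U_i)=\sum_{i\in B}\zeta(U_i)+\sum_{i=1}^n\zeta^-(U_i).\tag{8}$$
The greedy algorithm finds a minimum-weight basis, so $B$ minimizes (8) over all information sets. Writing $M_\circ$ for the value in the ideal model, we have $0\le M_\circ\le M\le n\omega\ln2$.

Since $f(R_i)/q(R_i)=Z_*e^{-\theta+\zeta^-(U_i)}$, we have the pointwise identity
$$\prod_{i=1}^n\frac{f(R_i)}{q(R_i)}\cdot\exp\sum_{i\in B}\gamma(R_i)=e^{n\Lambda+M}.\tag{9}$$
Lemma 1, with $\Upsilon$ evaluated on the MRB, now gives
$$\mathbb E[G^\omega]=e^{n\Lambda}\,\mathbb E_*[e^M\Upsilon].\tag{10}$$

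### C. An Upper Bound for Every Code

Let $\tau_i$ be the least $u\in[0,1]$ such that column $i$ lies in the span of the columns $j\ne i$ with $U_j\le u$. Put $\tau_i=1$ if there is no such $u$. In the ideal model, $\tau_i$ is the $k$th smallest of the other $U_j$. Then $\tau_i$ does not depend on $U_i$, and almost surely $i\in B$ if and only if $U_i<\tau_i$.

It follows that $\sum_i\mathbb E_*\tau_i=k$. The sorting permutation is independent of the order statistics, and the $j$th smallest $U_i$ has mean $j/(n+1)$. Therefore
$$\sum_i\mathbb E_*\tau_i^2=2\,\mathbb E_*\sum_{i\in B}U_i=\frac{k(k+1)+2\Delta}{n+1}.$$
Combining the two identities,
$$\sum_i\mathbb E_*(\tau_i-r)^2=\frac{2\Delta+nr(1-r)}{n+1}.\tag{11}$$

For $\lambda>0$, $\tau\in[0,1]$ and $u\in(0,1)$, define
$$A_\lambda(u)=\int_0^ue^{\lambda\zeta^+},\qquad F_\lambda(u)=\int_u^1e^{\lambda\zeta^-},$$
$$\Psi_\lambda(\tau,u)=\tau\ln\frac{A_\lambda(u)}\tau+(1-\tau)\ln\frac{F_\lambda(u)}{1-\tau},$$
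where a term with coefficient zero is zero. The next lemma bounds an exponential moment of $M$ using only the marginal laws of the $\tau_i$, however dependent they are.

**Lemma 4.** *For every code and every $\lambda>0$,*
$$\ln\mathbb E_*e^{\lambda M}\le\sum_{i=1}^n\mathbb E_*\sup_{0<u<1}\Psi_\lambda(\tau_i,u).$$

*Proof.* Regard $M$ as a function on $(0,1)^n$. The density $\mu=e^{\lambda M}/\mathbb E_*e^{\lambda M}$ is bounded above and away from zero.

Construct $U_1',\dots,U_n'$ successively. Let $\mu_i$ be the conditional density under $\mu$ of coordinate $i$, given that the earlier coordinates equal $U_1',\dots,U_{i-1}'$. Let $U_i'$ be the $U_i$-quantile of $\mu_i$. Since $\mu(U')=\prod_i\mu_i(U_i')$,
$$\ln\mathbb E_*e^{\lambda M}=\lambda M(U')-\sum_i\ln\mu_i(U_i').$$
Now $M(U')$ is a minimum over information sets. We bound it by using the MRB of the *original* vector $U$. With $\tau_i$ computed from $U$, this gives
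$$\ln\mathbb E_*e^{\lambda M}\le\sum_i\Big[\lambda\zeta^+(U_i')\mathbf 1\{U_i<\tau_i\}+\lambda\zeta^-(U_i')\mathbf 1\{U_i\ge\tau_i\}-\ln\mu_i(U_i')\Big].$$

Condition the $i$th term on $(U_j)_{j\ne i}$. This fixes both $\tau_i$ and $\mu_i$, while $U_i$ remains uniform. If $u$ is the $\tau_i$-quantile of $\mu_i$, the conditional expectation equals
$$\int_0^u\mu_i\ln\frac{e^{\lambda\zeta^+}}{\mu_i}+\int_u^1\mu_i\ln\frac{e^{\lambda\zeta^-}}{\mu_i}.$$
Jensen's inequality on each interval bounds this by $\Psi_\lambda(\tau_i,u)$, read as a limit in $u$ when $\tau_i\in\{0,1\}$. Take expectations and sum over $i$. ∎

**Lemma 5.** *There is $\lambda>1$, depending only on $\sigma,\omega,\varepsilon$, such that every code satisfies*
$$\ln\mathbb E_*e^{\lambda M}\le C(1+\Delta/n).$$

*Proof.* By Lemma 4 and (11), it suffices to prove $\Psi_\lambda(\tau,u)\le C(\tau-r)^2$.

For $1\le\lambda\le2$ we have $A_\lambda(u)\le4^\omega u$ and $F_\lambda(u)\le4^\omega(1-u)$. Hence
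$$\Psi_\lambda(\tau,u)\le(2\omega+1)\ln2+\tau\ln u+(1-\tau)\ln(1-u).$$
This proves the claim when $|\tau-r|>\varepsilon$. Otherwise $\tau\in[\varepsilon,1-\varepsilon]$, and the right side is negative unless $u$ lies in a fixed compact subinterval of $(0,1)$. We restrict $u$ to such an interval, chosen to contain $[\varepsilon,1-\varepsilon]$.

For $u=u(t)$ we have $A_1(u)=A(t)/Z_*$ and $F_1(u)=e^\theta F(t)/Z_*$. Lemma 3 therefore gives a constant $c_0>0$ with
$$\Psi_1(r,u)=\psi(t)-\Lambda\le-2c_0(u-r)^2 .$$
The function $\Psi_1$ is concave in $\tau$. Its slope at $\tau=r$ is $\ln\frac{(1-r)A_1(u)}{rF_1(u)}$, which is Lipschitz in $u$ and vanishes at $u=r$. Thus
$$\Psi_1(\tau,u)\le-2c_0(u-r)^2+C|u-r||\tau-r|\le-c_0(u-r)^2+C(\tau-r)^2 .$$

Finally, $\zeta^+$ vanishes on $(0,r]$ and $\zeta^-$ vanishes on $[r,1)$. By (7), both $A_\lambda(u)-A_1(u)$ and $F_\lambda(u)-F_1(u)$ are at most $C(\lambda-1)(u-r)^2$. Hence $\Psi_\lambda-\Psi_1\le C(\lambda-1)(u-r)^2$. Choose $\lambda\in(1,2]$ with $C(\lambda-1)\le c_0$. ∎

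### D. Comparison with the Ideal Model

**Lemma 6.** *For all large $n$ and every code, $\mathbb E_*[M-M_\circ]\asymp\Delta/n$. Moreover,*
$$\mathbb E_*e^{M_\circ}=\kappa+o(1),\qquad\kappa=\frac{f(t_*)}{F(t_*)}\sqrt{\frac{1-r}{r\,|\psi''(t_*)|}}.\tag{12}$$

*Proof.* Let $U_{(j)}$ be the $j$th smallest of the $U_i$, and put $\bar\zeta_j=\mathbb E_*\zeta(U_{(j)})$. Then
$$\bar\zeta_{j+1}-\bar\zeta_j=\int_0^1\zeta'(u)\binom nju^j(1-u)^{n-j}\,du.$$
The binomial factor has integral $1/(n+1)$. For $j/n\in[\varepsilon,1-\varepsilon]$, Hoeffding's inequality bounds it by $e^{-n\varepsilon^2/2}$ outside $[\varepsilon/2,1-\varepsilon/2]$. Since $\zeta'$ is integrable, $\bar\zeta_{j+1}-\bar\zeta_j\asymp1/n$ for these $j$.

It follows that $\bar\zeta_j-\bar\zeta_i\asymp(j-i)/n$ whenever $i\le k<j$. Indeed, if $j-i\le\varepsilon n$, we sum the increments. Otherwise at least $cn$ of the increments are of order $1/n$, and $\zeta$ is bounded, so both sides are of order one.

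By independence of the sorting permutation and the order statistics,
$$\mathbb E_*[M-M_\circ]=\mathbb E_*\Big[\sum_{j\le k}\bar\zeta_{b_j}-\sum_{j\le k}\bar\zeta_j\Big].$$
Cancel the common indices, and pair each remaining index above $k$ with a remaining index at most $k$. The index differences sum to $D$. This proves the first claim.

For the second claim, (4), (9) and Stirling's formula give
$$\mathbb E_*e^{M_\circ}=(1+o(1))\sqrt{\frac{n(1-r)}{2\pi r}}\int_0^\infty e^{n(\psi(t)-\Lambda)}\frac{f(t)}{F(t)}\,dt.$$
The function $e^\psi f/F\le CF^{-r}f$ has bounded integral. By Lemma 3, Laplace's method applies uniformly in $r$ and yields (12). ∎

## V. The Achievable Guesswork Complexity of OSD

### A. The Main Theorem

From now on, $\nu$ is the law with density $a(x)/A(t_*)$ on $(t_*,\infty)$. With $v$ from (5), $\Lambda$ from (6) and $\kappa$ from (12), all evaluated at $r=k/n$, define
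$$K=\kappa\,\frac{(1+\omega)^{\omega-1/2}}{(2\pi v)^{\omega/2}},\qquad\Gamma_n=Kk^{-\omega/2}e^{n\Lambda}.$$

**Theorem 1.** *Fix $\sigma,\omega,\varepsilon>0$. Consider binary linear $(n,k)$ codes with $k/n\in[2\varepsilon,1-2\varepsilon]$, decoded by full-order OSD with TEPs in order of increasing soft weight.*

*(a) Every such code satisfies*
$$c\,e^{c\Delta/n}\le\frac{\mathbb E[G^\omega]}{\Gamma_n}\le C\,e^{C\Delta/n}.$$

*(b) Along every sequence of such codes with $n\to\infty$, we have $\liminf\mathbb E[G^\omega]/\Gamma_n\ge1$. The ratio tends to $1$ if and only if $\Delta=o(n)$.*

*The same statements hold in the ideal model, with $\Delta=0$.*

*Proof.* (a) We may assume that $n$ is large, since finitely many codes affect only the constants. Let $\mathcal B$ be the event that more than $k/2$ of the $n$ reliabilities lie outside $[\eta,1/\eta]$. For a small enough constant $\eta$,
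$$\mathbb P_*(\mathcal B)\le2^n\,\mathbb P_*(R_1\notin[\eta,1/\eta])^{k/2}\le2^{-\omega n}e^{-n}.$$
Since $e^M\le2^{\omega n}$ and $\Upsilon\le1$, this event contributes $o(1)$ to both $\mathbb E_*[e^Mk^{\omega/2}\Upsilon]$ and $\mathbb E_*e^M$. Off $\mathcal B$, Lemma 2(a) and (b) give $k^{\omega/2}\Upsilon\asymp1$. As $M\ge0$ and $K\asymp1$, (10) yields
$$\mathbb E[G^\omega]/\Gamma_n\asymp\mathbb E_*e^M .$$
The upper bound now follows from Lemma 5. The lower bound follows from Jensen's inequality and $\mathbb E_*M\ge c\Delta/n$, which holds by Lemma 6.

(b) By passing to subsequences, we may assume that $r\to r_0$ and $\Delta/n\to d\in[0,\infty]$. If $d=\infty$, the ratio tends to infinity by (a).

Suppose that $d<\infty$. By Lemma 5, $e^M$ is bounded in $L^\lambda(\mathbb P_*)$ for some $\lambda>1$, so it is uniformly integrable.

If $j$ of the places $b_1,\dots,b_k$ exceed $k$, then $D\ge j^2$. Since $\mathbb E_*D=O(n)$, the MRB differs from the $k$ most reliable positions in $o(n)$ positions, in probability. By the Glivenko–Cantelli theorem, the empirical law of $(U_i)_{i\in B}$ tends in probability to the uniform law on $(0,r_0)$. The empirical law of $(R_i)_{i\in B}$ therefore tends in probability to $\nu$ at rate $r_0$.

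Lemma 2(c) gives $k^{\omega/2}\Upsilon-K/\kappa\to0$ in probability, and this difference is bounded off $\mathcal B$. By uniform integrability, (10) and (12),
$$\frac{\mathbb E[G^\omega]}{\Gamma_n}=\frac{\mathbb E_*e^M}\kappa+o(1)=1+\frac{\mathbb E_*[e^M-e^{M_\circ}]}\kappa+o(1).\tag{13}$$
Since $e^M-e^{M_\circ}\ge M-M_\circ$, Lemma 6 shows that the lower limit of (13) is at least $1+cd$.

If $d=0$, Lemma 6 gives $M-M_\circ\to0$ in probability. Uniform integrability then gives $\mathbb E_*[e^M(1-e^{M_\circ-M})]\to0$, so (13) tends to 1. ∎

### B. Codes That Attain the Minimum

Let $\overline{\mathbb E}$ and $\overline{\mathbb P}$ include an average over a uniformly random binary linear $(n,k)$ code.

**Corollary 1.** *In the setting of Theorem 1, $\mathbb E[G^\omega]=(1+o(1))\Gamma_n$ uniformly over all but a fraction $O(n^{-1/2})$ of the $(n,k)$ codes.*

*Proof.* After sorting, the code is still uniformly distributed. Exactly $2^{k(n-k)-D}$ reduced row echelon matrices have pivots $b_1,\dots,b_k$, and there are at least $2^{k(n-k)}$ codes. So these pivots have probability at most $2^{-D}$.

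The numbers $b_j-j$ are nondecreasing and form a partition of $D$. The generating function for partitions gives
$$\overline{\mathbb E}\,(3/2)^D\le\prod_{j\ge1}\big(1-(3/4)^j\big)^{-1}<\infty.\tag{14}$$
Thus $\overline{\mathbb E}\Delta=O(1)$, and only a fraction $O(n^{-1/2})$ of the codes have $\Delta>\sqrt n$. Apply Theorem 1(b) to the others. ∎

**Corollary 2.** *Fix $\sigma,\omega>0$. A sequence of binary linear codes with $n\to\infty$ and $r\to r_0\in(0,1)$ satisfies $\mathbb E[G^\omega]=e^{n\Lambda+o(n)}$ if and only if it achieves erasure capacity. In particular, this holds for Reed–Muller codes and for extended primitive narrow-sense BCH codes with such rates.*

*Proof.* By Theorem 1(a), the exponent is attained exactly when $\Delta=o(n^2)$. Let $\tau$ be $\tau_i$ for a uniformly random index $i$. By (11), $\Delta=o(n^2)$ is equivalent to $\tau\to r_0$ in probability.

Since $\tau$ is bounded and has mean $r$, this is equivalent to $\mathbb P_*(\tau>u)\to0$ for every $u\in(r_0,1)$. By the definition of $\tau_i$, we have $\mathbb P_*(\tau>u)=h(1-u)$. This proves the equivalence. The examples follow from the theorem of [11] stated in Section II. ∎

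Dependent columns cannot always be ignored. For the rate-$1/2$ code that repeats every bit twice, each $\tau_i$ is uniform. Then $\Delta\sim n^2/24$ by (11), and the ideal model underestimates every positive moment exponentially.

### C. The Mean at Finite Length

For short blocks, the mean in the ideal model can be computed exactly.

**Proposition 1.** *In the ideal model, for all $1\le k<n$,*
$$\mathbb E[G]=\frac12+\frac{n-k}\pi\binom nk\int_{\mathbb R}\int_0^\infty\frac{A(t,y)^kF(t)^{n-k-1}f(t)}{1+4y^2}\,dt\,dy,$$
*where $A(t,y)=1-F(t)+2e^{-s^2/2}\int_t^\infty\phi(x)\cos(2sxy)\,dx$.*

*Proof.* Let $P$ be the law of the error pattern given the reliabilities. The conditional mean of $G$ is $\frac12+\frac12\sum_{e,e'}\min\{P(e),P(e')\}$. The Fourier transform of the Cauchy density gives, for $p,p'>0$,
$$\min\{p,p'\}=\frac2\pi\int_{\mathbb R}\frac{p^{1/2+\mathrm iy}\,(p')^{1/2-\mathrm iy}}{1+4y^2}\,dy.$$
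Also,
$$\Big|\sum_eP(e)^{1/2+\mathrm iy}\Big|^2=\prod_{i\in B}\Big(1+\frac{\cos 2sR_iy}{\cosh sR_i}\Big).$$
Apply Fubini's theorem and (4), using $f(x)=2e^{-s^2/2}\phi(x)\cosh sx$. ∎

## VI. Properties of the Guesswork Complexity

In this section the rate converges, and exponents are evaluated at the limiting rate $r\in(0,1)$.

### A. Comparison with the Bessel Approximation

Let $\Lambda_H$ be defined by (6) with $A$ replaced by
$$A_H(t)=\big[Q(t-s)^\alpha+Q(t+s)^\alpha\big]^{1/\alpha}.$$
The exponent of (1) is $\Lambda_B=r(2\sqrt{p_e}-p_e)$. Here $p_e=Q(t_r+s)/r$ and $F(t_r)=1-r$, as in the proof of [1, Theorem 8].

**Theorem 2.**

*(a) In the ideal model, $\mathbb E[\beta_W^\omega]=e^{n\Lambda_H+o(n)}$, and $\Lambda_H>\Lambda$ for all $\sigma$, $\omega$ and $r$. Processing TEPs by Hamming weight also has exponent $\Lambda_H$ in this model.*

*(b) For $\omega=1$ and fixed $r$,*
$$\frac\Lambda{\Lambda_B}\sim\sqrt{\frac{2\sigma\,\phi(Q^{-1}(r))}r}\qquad\text{as }\sigma\to0.$$

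*Proof.* (a) Suppose that the $(k+1)$th largest reliability is $t$. Taken in random order, the errors in the MRB are then i.i.d. with probability $Q(t+s)/(1-F(t))<1/2$. Hamming order is optimal for this source.

In any Hamming order, the index of the true pattern lies between $\beta_W/(k+1)$ and $\beta_W$. By (3), $\mathbb E[\beta_W^\omega\mid t]$ is therefore within a polynomial factor of $(A_H(t)/(1-F(t)))^k$, uniformly in $t$. Integrating as in (4) and applying the Laplace principle gives the exponent $\Lambda_H$.

The map $(y,z)\mapsto(y^\alpha+z^\alpha)^{1/\alpha}$ is homogeneous of degree one and strictly concave on the segment $y+z=1$. The ratio $\phi(x+s)/\phi(x-s)$ is not constant, so Jensen's inequality gives $A_H(t)>A(t)$. Evaluating at $t_*$ gives $\Lambda_H>\Lambda$.

(b) Put $g(t)=2e^{-s^2/2}Q(t)$, and let $\mathrm{kl}$ denote binary relative entropy. Then
$$\psi(t)=-\mathrm{kl}\big(r\,\|\,1-F(t)\big)+r\ln\Big(1+\frac{g(t)}{1-F(t)}\Big),\qquad\frac{g(t)}{1-F(t)}\le\frac1{\cosh st}.$$
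From $\psi(t_*)\ge\psi(t_r)>0$ we obtain $\mathrm{kl}(r\,\|\,1-F(t_*))\le1/\cosh st_*$.

The right side is at most 1, so $F(t_*)$ stays away from 0 and 1 as $s\to\infty$. Hence $t_*=s+O(1)$, and the right side is in fact $e^{-s^2+O(s)}$. Since $f$ is bounded below between $t_r$ and $t_*$, Pinsker's inequality gives $t_*-t_r=o(1/s)$.

Thus $g(t_*)\sim g(t_r)$, and so $\Lambda\sim g(t_r)$. The estimate $Q(x)\sim\phi(x)/x$ now gives
$$\Lambda\sim\frac2s\sqrt{\phi(t_r-s)\phi(t_r+s)},\qquad\Lambda_B\sim2\sqrt{\frac{r\,\phi(t_r+s)}{2s}}.$$
Finally, $t_r-s\to Q^{-1}(r)$. ∎

For illustration, take $\omega=1$, $r=1/2$ and $1/\sigma^2$ equal to 2 dB. Then $\Lambda\approx0.088$, $\Lambda_B\approx0.101$ and $\Lambda_H\approx0.102$. The closeness of the last two values is consistent with the good fit of (1) to Hamming processing reported in [1].

### B. Dependence on the Decoding Order

Order-$m$ OSD processes only TEPs of Hamming weight at most $m$. Let $G_m$ be its complexity when these are taken in order of soft weight. As in [1], we set $G_m=\beta_m$ when $W>m$. Put $\delta=\int p_\alpha\,d\nu$.

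**Theorem 3.**

*(a) If $\Delta=o(n)$ and $m/k\to\delta'\ne\delta$, then*
$$\mathbb E[G_m^\omega]=\beta_m^\omega\,\mathbb P(W>m)+\big(\mathbf 1\{\delta'>\delta\}+o(1)\big)\Gamma_n .$$

*(b) For every code sequence, $\max_{m<k}\mathbb E[G_m^\omega]\ge e^{n\Lambda_H-o(n)}$. Hence, if $\Delta=o(n^2)$, some order $m<k$ costs exponentially more than order $k$.*

*Proof.* (a) Let $W'$ be the Hamming weight of the tilted pattern of Section III. Given the reliabilities, put
$$J_m(w)=\mathbb E[e^{-\alpha(w-S)};S\le w,W'\le m],\qquad\Upsilon_m=\mathbb E[J_m(S)^\omega;W'\le m].$$
The derivation of (10) gives $\mathbb E[G_m^\omega;W\le m]=e^{n\Lambda}\mathbb E_*[e^M\Upsilon_m]$.

Let $p$ be the conditional probability that $W'>m$. Then $0\le J-J_m\le p$, so
$$0\le\Upsilon-\Upsilon_m\le Cp^{\min(1,\omega)},\qquad\Upsilon_m\le1-p.$$
The conditional mean of $W'/k$ tends to $\delta$ in $\mathbb P_*$-probability. By Hoeffding's inequality, with probability tending to one, $p$ is exponentially small if $\delta'>\delta$, and $1-p$ is exponentially small if $\delta'<\delta$. The argument for (13) therefore applies to $\Upsilon_m$ and gives the stated limits.

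(b) Since $b_j\ge j$, the variable $W$ stochastically dominates its counterpart in the ideal model. Theorem 2(a) gives $\mathbb E[\beta_W^\omega]\ge e^{n\Lambda_H-o(n)}$. Since $\beta_{m+1}\le(k+1)\beta_m$,
$$\mathbb E[\beta_W^\omega]\le1+(k+1)^\omega\sum_{m<k}\beta_m^\omega\,\mathbb P(W=m+1)\le1+k(k+1)^\omega\max_{m<k}\mathbb E[G_m^\omega].$$
The last assertion follows from $\Lambda_H>\Lambda$ and Theorem 1(a). ∎

Thus the contribution of blocks whose true pattern is in the list saturates at $m\approx\delta k$. Under likelihood ordering, however, the total cost does not simply rise to a plateau. At an intermediate order, the decoder can exhaust a long list that omits a pattern which the full-order decoder would have reached much earlier.

## VII. Design of a Stopping Rule

We now remove the genie. The rule below combines a complexity cutoff, as in [1], with a confidence test on the best candidate, in the spirit of [19]. The cutoff shrinks as that candidate improves.

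Let $E_{\rm rc}=\max_{0\le\rho\le1}\{E_0(\rho)-\rho r\ln2\}$ be Gallager's random coding exponent [20], where
$$e^{-E_0(\rho)}=2^{-\rho}\int_0^\infty\Big[\phi(x-s)^{\frac1{1+\rho}}+\phi(x+s)^{\frac1{1+\rho}}\Big]^{1+\rho}dx.$$
Let $\rho$ be a maximizer. The *discrepancy* of a word is the sum of the $\ell_i$ over all positions where it differs from the hard decisions. Define
$$\Pi(w)=2^{b_k-n}e^{w/(1+\rho)}\prod_{i=1}^n\big(1+e^{-\ell_i/(1+\rho)}\big),\qquad N=\frac{\Gamma_ne^{nE_{\rm rc}}}{n^2}.$$

**Decoder.** Take the TEPs in order of soft weight, and always process the first. Let $w_{\min}$ be the least discrepancy found so far. Process TEP number $\xi\ge2$ only if
$$\xi^\omega\le N\min\{1,\Pi(w_{\min})\}.$$
When this test fails or the list ends, output the best candidate found. Let $T$ be the number of TEPs processed.

**Theorem 4.** *In the setting of Theorem 1, for all but a fraction $O(n^{-1/2})$ of the $(n,k)$ codes, this decoder satisfies*
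$$\mathbb E[T^\omega]\le(1+o(1))\Gamma_n,\qquad\mathbb P(\text{block error})\le n^3e^{-nE_{\rm rc}}.$$

*Proof.* Choose the code uniformly at random. The pivots $b_1,\dots,b_k$ are then independent of the reliabilities and the hard-decision errors. Let $w_0$ be the discrepancy of the transmitted word.

*A moment bound.* If $b_k-k\ge d\ge1$, some nonzero codeword vanishes on the first $k+d-1$ sorted positions. By the union bound, this has probability at most $2^{1-d}$. Hence $\overline{\mathbb E}\,2^{b_k-k}\le2n$. The remaining factors of $\Pi(w_0)^\rho$ are independent across positions, and we get
$$\overline{\mathbb E}\min\{1,\Pi(w_0)\}\le\overline{\mathbb E}\,\Pi(w_0)^\rho=\overline{\mathbb E}\big[2^{\rho(b_k-k)}\big]e^{-nE_{\rm rc}}\le2ne^{-nE_{\rm rc}}.\tag{15}$$

*Complexity.* If $T>G$, the last TEP passed the test after the transmitted word had been found. So $T^\omega\le N\min\{1,\Pi(w_0)\}$ in that case. By (15),
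$$\overline{\mathbb E}\,(T^\omega-G^\omega)^+\le2\Gamma_n/n.\tag{16}$$

*Errors.* Condition on the reliabilities, the hard-decision errors and the pivots. This fixes $G$, $w_0$ and the function $\Pi$. The last $n-b_k$ columns of the echelon matrix remain uniform and independent of the earlier columns. So each nonzero vector is a codeword with conditional probability at most $2^{b_k-n}$.

The sum of $1/\Pi(w)$ over the discrepancies of all $2^n$ words is $2^{n-b_k}$. Hence at most $x2^{n-b_k}$ words have $\Pi(w)\le x$. It follows that, for every $x>0$, the conditional probability that some wrong codeword has $\Pi(w)\le x$ is at most $x$.

If $T\ge G$, an error requires a wrong codeword with $\Pi(w)\le\Pi(w_0)$. This has conditional probability at most $\min\{1,\Pi(w_0)\}$.

If $T<G$, the test failed at an index at most $G$, when only wrong codewords had been found. Then either $G^\omega>N$, or some wrong codeword has $\Pi(w)<G^\omega/N$. In both cases the conditional probability is at most $G^\omega/N$.

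Theorem 1(a), Jensen's inequality and (14) give $\overline{\mathbb E}[G^\omega]\le C\Gamma_n\overline{\mathbb E}e^{CD/n}\le C\Gamma_n$ for large $n$. Therefore
$$\overline{\mathbb P}(\text{block error})\le2ne^{-nE_{\rm rc}}+C\Gamma_n/N\le Cn^2e^{-nE_{\rm rc}}.\tag{17}$$

Apply Markov's inequality to (16) at level $\Gamma_n/\sqrt n$ and to (17) at level $n^3e^{-nE_{\rm rc}}$. Together with Corollary 1, this proves the theorem. ∎

## VIII. Conclusion

At fixed noise level and rates away from 0 and 1, the least $\omega$th moment of the guesswork complexity of OSD over binary linear codes is asymptotic to $Kk^{-\omega/2}e^{n\Lambda}$. The mean pivot displacement $\Delta$ decides whether a code attains the constant, the order of growth, or the exponent. For almost all codes, the same complexity suffices without a genie at the random coding error exponent.

We have not quantified the $o(1)$ term in Theorem 1. For Reed–Muller and extended BCH codes we obtain only the exponent. Whether they also attain the constant is, by Theorem 1, the purely combinatorial question of whether $\Delta=o(n)$.
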